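\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\obj}{obj}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\OPT}{OPT}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\tO}{\widetilde{O}}

\title{Socially Fair Clustering: Optimal Approximation in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $(p,q)$-Socially Fair Clustering, $k$ centers serve $n$ points that belong to $\ell$ groups, and the objective is the $q$-norm of the groups' $p$-norm costs. The best known approximation factor, due to \citet{CMV}, comes from an exponential-size convex relaxation. \citet{AMS} recently showed that local search avoids the relaxation, at the price of a larger factor $O(q)$; it takes time $O_{p,q}(n^2k^2\ell\log n)$. We show that no trade-off between speed and approximation is necessary.
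\begin{enumerate}
\item We give a combinatorial $O\bigl((r/\ln(1+r))^{1/p}\bigr)$-approximation algorithm, where $r=q/p$, that runs in time $\tO(nk+N)$. Here $N\le n\ell$ is the number of nonzero weights. For the min-max objective, the factor is $O\bigl((\log\ell/\log\log\ell)^{1/p}\bigr)$. The running time is optimal up to logarithmic factors already for $k$-median.
\item We show that this factor is optimal up to an absolute constant for all fixed $p\le q<\infty$, unless $\mathrm{P}=\mathrm{NP}$.
\item Finally, we obtain a constant-factor approximation in time $\tO(nk+N+k(2\ell)^{O(\ell)})$.
\end{enumerate}
Our main ingredient is a dichotomy for solutions with $k+s$ centers. Either a greedy procedure finds $s$ centers to close, or its failure lets us compute a new solution with at most $k+s/2$ centers and the same cost bound.
\end{abstract}

\section{Introduction}
\subsection{Overview}
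Clustering algorithms help decide where services are placed and which examples represent a population. A solution with a small total cost can still serve one community badly, because the total does not record who pays. \emph{Socially Fair Clustering}, proposed by \citet{ABV} and \citet{GSV21}, keeps a separate account for every group. The same objective appeared earlier in the work of \citet{AGGN} on uncertain demand.

The input consists of a metric space $(X,d)$ with $n$ points, candidate centers $F\subseteq X$, an integer $k\ge1$, and nonnegative weight functions $w_1,\dots,w_\ell$, one for each group. For $1\le p\le q\le\infty$ with $p$ finite, the \emph{$(p,q)$-Clustering} problem is to find $C\subseteq F$ with $|C|\le k$ that minimizes
\begin{equation}\label{eq:obj}
\obj(C)=\Biggl(\sum_{i=1}^{\ell}\Bigl(\sum_{u\in X}w_i(u)\,d(u,C)^p\Bigr)^{q/p}\Biggr)^{1/q}.
\end{equation}
For $q=\infty$, the objective is the cost of the worst-off group, and the problem is called \emph{$\ell_p$-Clustering}.

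With a single group, $k$-median has a constant-factor approximation that runs in time $\tO(nk)$, and every such algorithm needs $\Omega(nk)$ time \citep{MP}. With many groups, the known algorithms are far slower, and the one designed for speed has a weaker guarantee. We ask whether this is inherent:
\begin{quote}
\emph{Can the best polynomial-time approximation for Socially Fair Clustering be computed in about the time it takes to cluster without fairness?}
\end{quote}
We show that it can, for all $p$, $q$, $k$, and $\ell$.

\subsection{Known results}
Throughout the paper, let
\[
\rho(r)=\frac{r}{\ln(1+r)}\qquad(r\ge1).
\]
\citet{MV} obtained an $O((\log\ell/\log\log\ell)^{1/p})$-approximation for $\ell_p$-Clustering by rounding a strengthened linear program. By a result of \citet{BCMN}, this factor cannot be improved unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. For finite $q$, \citet{CMV} obtained the factor $O((q/\ln(1+q/p))^{1/p})$. Since $1\le p^{1/p}<2$, this is the same as $O(\rho(q/p)^{1/p})$. Their relaxation has exponentially many constraints and is handled by the round-or-cut method.

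Our starting point is the work of \citet{AMS}, who looked for a more efficient algorithm. They proved that single-swap local search is an $O(q)$-approximation with running time $O_{p,q}(n^2k^2\ell\log n)$, and noted that an example of \citet{GT} rules out a better analysis. The loss in quality can be substantial. For $\ell_2$-Clustering, the factor grows from $O(\sqrt{\log\ell/\log\log\ell})$ to $O(\log\ell)$. For $p=q$, it grows from $O(1)$ to $O(p)$.

Constant factors are possible in fixed-parameter time. \citet{GJ} gave a $(3+\varepsilon)$-approximation for $\ell_p$-Clustering parameterized by $k$. \citet{GSV22} gave a polynomial-time $(5+2\sqrt6)$-approximation that opens $k+\ell$ centers. \citet{AMS} showed how to close the $\ell$ extra centers, and obtained a $(17+6\sqrt6+\varepsilon)$-approximation in time $(2\ell)^{O(\ell^2)}n^{O(1)}$ for fixed $p$ and $\varepsilon$.

\subsection{Other related work}
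One can shrink an instance by building a coreset for each group (see \citealp{GJ,GGDL}). This helps when $k\ell$ is much smaller than $n$, but the algorithms above still take time polynomial in $k\ell$ on the smaller instance. \citet{PS} study adaptive sampling for symmetric norms of the distance vector. The objective~\eqref{eq:obj} is not symmetric in the points.

\subsection{Our results}
We assume that a distance can be queried in constant time and that all nonzero distances and weights lie in $[1,\Delta]$. The weights are given as a list of $N$ nonzero entries. The notation $\tO(\cdot)$ hides a fixed power of $\log(2n\ell\Delta)$. All hidden constants are absolute; in particular, they do not depend on $p$ or $q$.

\subsubsection{Near-linear time algorithm}
\begin{theorem}\label{thm:main}
Let $r=\min\{q/p,\log_2 2\ell\}$. There is a randomized algorithm for $(p,q)$-Clustering that runs in time $\tO(nk+N)$, opens at most $k$ centers, and returns an $O(\rho(r)^{1/p})$-approximation with probability at least $1-1/n$. The same factor can be achieved deterministically in time $\tO(n^2+N)$.
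\end{theorem}

\begin{center}
\begin{tabular}{lll}
\toprule
Algorithm & Approximation & Running time\\
\midrule
\citet{CMV} & $O(\rho(q/p)^{1/p})$ & polynomial (round-or-cut)\\
\citet{AMS} & $O(q)$ & $O_{p,q}(n^2k^2\ell\log n)$\\
Theorem~\ref{thm:main} & $O(\rho(q/p)^{1/p})$ & $\tO(nk+N)$\\
\bottomrule
\end{tabular}
\end{center}

If the groups are disjoint, then $N\le n$, and the running time is $\tO(nk)$ however many groups there are. The algorithm uses neither a linear programming solver nor randomized rounding. Our guarantees are asymptotic: the constants in the proof are very large, and we make no claim about practical performance.

\subsubsection{Hardness for every fixed \texorpdfstring{$p$ and $q$}{p and q}}
The lower bound of \citet{BCMN} concerns $q=\infty$. A standard reduction from Label Cover shows that the factor in Theorem~\ref{thm:main} is also the right one for each finite $q$.

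\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ such that, for all fixed $1\le p\le q<\infty$, no polynomial-time algorithm for $(p,q)$-Clustering has approximation factor below $c\,\rho(q/p)^{1/p}$, unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

\subsubsection{Near-linear FPT algorithm parameterized by \texorpdfstring{$\ell$}{l}}
Replacing one subroutine gives a faster counterpart of the FPT algorithm of \citet{AMS}, with a larger approximation constant.

\begin{theorem}\label{thm:fpt}
There is a randomized algorithm for $(p,q)$-Clustering that runs in time $\tO(nk+N+k(2\ell)^{O(\ell)})$, opens at most $k$ centers, and returns an $O(1)$-approximation with probability at least $1-1/n$.
\end{theorem}

\section*{Organization}
Section~\ref{sec:prelim} sets up notation, and Section~\ref{sec:overview} explains the main ideas. Section~\ref{sec:reduction} reduces clustering to a vector packing problem. Sections~\ref{sec:greedy} and~\ref{sec:fpt} solve that problem and complete the proofs of Theorems~\ref{thm:main} and~\ref{thm:fpt}. Appendix~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

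\section{Preliminaries}\label{sec:prelim}
Arithmetic operations, including powers, take unit time. Let $w(u)=(w_1(u),\dots,w_\ell(u))$, and call $u$ a \emph{client} if $w(u)\ne0$. We discard empty groups, so $\ell\le N$. Let $L=\lceil\log_2(2n\ell\Delta)\rceil$.

We first bound the exponents. If both are at least $L$, then $\obj(C)$ lies between $D$ and $2D$, where $D$ is the largest distance from a client to $C$. So if $p>L$, we replace both $p$ and $q$ by $L$. Next, if $q>\max\{p,\log_2 2\ell\}$, we lower $q$ to this value, which changes the objective by a factor of at most $2$. Since $\rho$ is increasing and $\rho\ge1$, it suffices to design our algorithms under the assumption
\[
1\le p\le q\le L,\qquad r:=q/p\le\log_2 2\ell .
\]

For a nonnegative function $h$ on the clients, let
\[
\|h\|_w=\Bigl\|\sum_u w(u)\,h(u)^p\Bigr\|_r^{1/p}.
\]
This is the $q$-norm of a vector of weighted $p$-norms. Hence it is monotone and homogeneous, and it satisfies the triangle inequality. We have $\obj(C)=\|d(\cdot,C)\|_w$, and we use this notation for every nonempty $C\subseteq X$. The optimal value $\OPT$ is zero exactly when there are at most $k$ clients and all of them lie in $F$. We exclude this case. Then $\OPT\ge1$, and $\obj(C)\le n\ell\Delta^2\le4^L$ for every nonempty $C\subseteq X$.

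A \emph{ball} $B=B(u,t)=\{c\in X:d(u,c)\le t\}$ is always given with its center and radius, and $3B$ denotes $B(u,3t)$. A set \emph{misses} a ball if it is disjoint from it.

We use two elementary consequences of convexity.

\begin{claim}\label{claim:convex}
For $z,g\in\R^\ell_{\ge0}$, let $\partial(z,g)=\|z+g\|_r^r-\|z\|_r^r$. Then $\partial(z,g)$ is nondecreasing in every coordinate of $z$, and $\partial(z,g)+\partial(z,g')\le\partial(z,g+g')$.
\end{claim}
\begin{proof}
The first statement holds because $x\mapsto x^r$ is convex. It implies that $\partial(z,g+g')=\partial(z,g)+\partial(z+g,g')\ge\partial(z,g)+\partial(z,g')$.
\end{proof}

\section{Proof Overview}\label{sec:overview}
\subsection{From clustering to packing (Section~\ref{sec:reduction})}
Like \citet{AMS}, we start from a good solution $S$ with $k+s$ centers and try to close $s$ of them, sending the clients of each closed center to a nearby center. We call $s$ the \emph{surplus}. Each $v\in S$ has a vector $g_v\in\R^\ell_{\ge0}$ that records what the groups pay if the clients of $v$ move to the nearest other center. If we find $2s$ vectors whose sum is small, then $s$ of the corresponding centers can be closed together. This uses the two-coloring of the nearest-neighbor forest from \citet{CGTS}.

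Such $2s$ vectors need not exist. We could close fewer centers and repeat, but the losses would accumulate over the repetitions. Instead, we use the failure as information about the optimal solution $C^*$. Put a small ball around each center of $S$. The vectors of the balls that $C^*$ misses have a small sum. So if the search gets stuck at a set $Z$ with $|Z|<2s$, then $C^*$ misses at most $s/12$ of the balls around $S\setminus Z$. We call these balls \emph{protected}.

We then discard $S$ and compute a new solution, asking it to miss few protected balls. We run $O(L)$ rounds of boosting \citep{FS} over the groups. Each round solves a single-objective problem by a primal-dual algorithm with penalties \citep{JV,CKMN}. The average of so few solutions may be very expensive, because a group can pay an enormous amount in one round. However, each group does well in most rounds. We therefore give each client a radius within which it is served $11/12$ of the time, and these radii are cheap for all groups. A greedy selection of well-separated clients, as in \citet{Ple} and \citet{CGTS}, turns the radii into a solution $S'$.

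By itself, this argument gives only $|S'|\le12k/11$. The key observation is that the protected balls account for all but $O(s)$ of the $k$ centers, and the multiplicative loss applies only to the remainder. This yields $|S'|\le k+s/2$. The cost bound for $S'$ does not involve $S$, so we can repeat until no surplus is left.

\subsection{Packing (Sections~\ref{sec:greedy} and~\ref{sec:fpt})}
We select vectors greedily by their effect on the $r$-th power of the norm. In online load balancing, this rule loses a factor of $\Theta(r)$ \citep{AAG}. Our setting is more favorable, because we may stop while $s/12$ vectors of the comparison solution are still unused. Once the norm is of order $r/\ln(1+r)$, one of these vectors raises the potential by a factor of only $1+O(r/s)$. After $2s$ steps, the potential has grown by $e^{O(r)}$, and so the norm has grown by a constant factor.

When $s$ exceeds a polynomial in $\ell$, most of the unused vectors are tiny, and the same procedure loses only a constant. For smaller $s$, dynamic programming takes FPT time.

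\section{Reducing clustering to packing}\label{sec:reduction}
We begin by defining the packing problem. For a set $Z$, write $g(Z)=\sum_{v\in Z}g_v$.

\begin{definition}\label{def:packing}
Let $(g_v)_{v\in S}$ be vectors in $\R^\ell_{\ge0}$, let $s\ge1$ be an integer, and let $M\ge1$. A set $Z\subseteq S$ is an \emph{$(M,s)$-packing} if $\|g(Z)\|_r\le M$ and one of the following holds:
\begin{itemize}
\item $Z$ is \emph{full}: $|Z|=2s$;
\item $Z$ is \emph{saturated}: $|Z|<2s$, and $|Z^*\setminus Z|\le s/12$ for every $Z^*\subseteq S$ with $\|g(Z^*)\|_r\le1$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:reduction}
Suppose that a procedure computes an $(M,s)$-packing for any given vectors and any $s$. Then we can find an $O(M^{1/p})$-approximation for $(p,q)$-Clustering, with probability at least $1-1/n$, using $\tO(nk+N)$ time and $O(L^2)$ calls to the procedure. Each call has $\tO(k)$ vectors with at most $N$ nonzero entries in total. A deterministic version uses $\tO(n^2+N)$ time and at most $n$ vectors per call.
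\end{theorem}

\subsection{Reducing the number of clients}
The only randomized step is a batched form of adaptive sampling \citep{ADK,BMV}. Each point is sampled in proportion to its share of $\obj^q$.

\begin{lemma}\label{lem:sample}
In time $\tO(nk+N)$, we can find $P\subseteq F$ with $|P|=O(kL^2)$ such that $\obj(P)\le17\OPT$ with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Start with a set $Q$ consisting of one arbitrary point. In each round, compute
\[
z_i=\sum_u w_i(u)d(u,Q)^p,\qquad \Phi=\sum_i z_i^r=\obj(Q)^q,\qquad \bar w(u)=\sum_i z_i^{r-1}w_i(u),
\]
with the convention $0^0=1$. If $\Phi=0$, stop. Otherwise $\mu(u)=\bar w(u)d(u,Q)^p/\Phi$ is a probability distribution. Add $4k$ independent samples from $\mu$ to $Q$. Let $Q',z',\Phi'$ be the new values.

Fix an optimal solution $C^*$ and its clusters, and let $z^*_i=\sum_uw_i(u)d(u,C^*)^p$. Call $u$ \emph{settled} if $d(u,Q')\le2d(u,C^*)$. Consider one further independent sample $u_0$ from $\mu$. Among the $4k+1$ samples, at most $k$ are strictly closer to $C^*$ than every other sample in the same cluster. By symmetry, $u_0$ is one of them with probability at most $1/4$. If it is not, then it is settled, by the triangle inequality. Thus the expected $\mu$-measure of the unsettled points is at most $1/4$.

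Since $z'\le z$, we have $\Phi'\le\sum_iz_i^{r-1}z'_i=\sum_u\bar w(u)d(u,Q')^p$. The unsettled points contribute at most $\Phi/4$ to this sum in expectation. By H\"older's inequality, the settled points contribute at most
\[
2^p\sum_iz_i^{r-1}z_i^*\le2^p\|z\|_r^{r-1}\|z^*\|_r=\Bigl(\frac{2\OPT}{\obj(Q)}\Bigr)^p\Phi .
\]
Hence $\E[\Phi']\le\Phi/2$ whenever $\obj(Q)>8\OPT$. As $\obj(Q)$ never increases, the expectation of $\Phi\cdot\mathbf 1[\obj(Q)>8\OPT]$ at least halves in each round. This quantity starts at most at $4^{qL}$, and it exceeds $1$ whenever it is nonzero. After $\lceil(2q+1)L\rceil=O(L^2)$ rounds, $\obj(Q)\le8\OPT$ except with probability $2^{-L}\le1/n$.

Let $P$ consist of a nearest point of $F$ for each point of $Q$. If $v\in Q$ is nearest to $u$, then $d(v,F)\le d(u,v)+d(u,C^*)$. So $d(u,P)\le2d(u,Q)+d(u,C^*)$, and $\obj(P)\le17\OPT$. Each round takes time $O(nk+N)$, and computing $P$ takes time $O(n|Q|)$.
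\end{proof}

In Section~\ref{sec:together}, we will move every client to $P$ and rescale the weights. Until then, we assume that
\begin{equation}\label{eq:assume}
\text{all clients lie in }P\subseteq F,\text{ and some }C^*\subseteq X\text{ has }|C^*|\le k\text{ and }\obj(C^*)\le1 .
\end{equation}
The algorithm does not know $C^*$. The lemmas below do not use the bounds on the weights.

\subsection{Hitting balls with penalties}
The next lemma is our single-objective subroutine. It adapts the primal-dual method and the Lagrangian search of \citet{JV}.

\begin{lemma}\label{lem:oracle}
Let $\mathcal B$ be a list of balls with penalties $b_B\ge0$, and suppose that the balls missed by $C^*$ have total penalty at most $2$. Let $\pen(C)$ be the total penalty of the balls $B\in\mathcal B$ such that $C$ misses $3B$. In time $\tO(n|\mathcal B|)$, we can deterministically compute the distribution of a random set $\bC\subseteq X$ that takes at most two values and satisfies $\E|\bC|\le k$ and $\E[\pen(\bC)]\le3$.
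\end{lemma}
\begin{proof}
Fix a price $f>0$. Start with $\alpha=0$ and process the balls in order of nondecreasing radius. Give $\alpha_B$ the largest value in $[0,b_B]$ that preserves the constraints $\sum_{B'\ni c}\alpha_{B'}\le f$ for all $c\in X$. Call $c$ \emph{tight} if its constraint holds with equality. At the end, let $C_f$ be a maximal set of tight points such that no ball with $\alpha_B>0$ contains two of them. This takes time $O(n|\mathcal B|)$.

Suppose that $B=B(u,t)$ has $\alpha_B<b_B$. Then some $c\in B$ is tight right after $B$ is processed. Later balls containing $c$ get value $0$, so every ball of positive value containing $c$ has radius at most $t$. By maximality, $d(c,C_f)\le2t$, and so $C_f$ meets $3B$.

Therefore every ball counted in $\pen(C_f)$ has $\alpha_B=b_B$, and it contains no point of $C_f$. The values of the balls that do meet $C_f$ add up to $f|C_f|$. It follows that
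\begin{equation}\label{eq:lmp}
\pen(C_f)+f|C_f|\le\sum_B\alpha_B\le\sum_{B:\,B\cap C^*=\emptyset}b_B+\sum_{c\in C^*}\sum_{B\ni c}\alpha_B\le2+fk .
\end{equation}

For $f=3$, this gives $|C_f|\le k+2/3$, and hence $|C_f|\le k$. If $|C_{1/k}|\le k$, we return $C_{1/k}$, whose penalty is at most $3$. Otherwise, $O(\log 2k)$ bisection steps find prices $f_1<f_2\le f_1+1/k$ with $|C_{f_1}|>k\ge|C_{f_2}|$. Let $\bC$ be the mixture of these two sets with $\E|\bC|=k$. By~\eqref{eq:lmp},
\[
\E[\pen(\bC)]\le2+f_1\,\E\bigl[k-|\bC|\bigr]+(f_2-f_1)k\le3.\qedhere
\]
\end{proof}

\subsection{Choosing radii by reweighting the groups}
We now find radii that are cheap for all groups at once and that respect a given list $\mathcal E$ of protected balls. Let $A=48\cdot5184$.

\begin{lemma}\label{lem:radii}
Let $s\ge1$, and let $\mathcal E$ be a list of at most $|P|$ balls, of which $C^*$ misses at most $s/12$. In deterministic time $\tO(n|P|+N)$, we can compute radii $t_u\in[0,2^L]$ for $u\in P$, and the distribution of a random set $\bC\subseteq X$ with $\E|\bC|\le k$, such that
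\begin{enumerate}
\item $\|t\|_w\le A/12$;
\item $\Pr[\bC\text{ misses }B(u,3t_u)]\le1/12$ whenever $t_u<2^L$;
\item $\sum_{B\in\mathcal E}\Pr[\bC\text{ misses }3B]\le s/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Encoding the objective by balls.}
Let $\mathcal R=\{0,1,2,4,\dots,2^{L-1}\}$ and $t^+=\max\{1,2t\}$. Let $\mathcal B_0$ be the list of balls $B=B(u,t)$ with $u\in P$ and $t\in\mathcal R$. Give each of them the vector $a_B=w(u)(t^+/4)^p$.

Fix $u$ and let $D=d(u,C^*)$. If $D=0$, then $C^*$ misses no ball centered at $u$. Otherwise $D\ge1$, and the values $t^+$ of the missed balls are distinct powers of two, each at most $2D$. So the numbers $(t^+/4)^p$ add up to at most $2(D/2)^p\le D^p$. By~\eqref{eq:assume},
\begin{equation}\label{eq:balls}
\Bigl\|\sum_{B\in\mathcal B_0:\,B\cap C^*=\emptyset}a_B\Bigr\|_r\le1 .
\end{equation}

\textbf{The rounds.}
We run $T=48L$ rounds, and in each round we declare some groups \emph{bad}. In round $j$, give group $i$ the score $2^{\beta}$, where $\beta$ is the number of earlier rounds in which it was bad. Normalize the scores to a probability vector $\omega^j$, and let $\lambda^j_i=(\omega^j_i)^{1-1/r}$. Give each $B\in\mathcal B_0$ the penalty $\langle\lambda^j,a_B\rangle$, and give each $B\in\mathcal E$ the penalty $12/s$.

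By H\"older's inequality, $\langle\lambda^j,z\rangle\le\|z\|_r$ for every $z$. So, by~\eqref{eq:balls}, the balls of $\mathcal B_0$ missed by $C^*$ have total penalty at most $1$. The same holds for $\mathcal E$ by hypothesis. Apply Lemma~\ref{lem:oracle} to the two lists together, and let $\bC^j$ be the result. Define
\[
x^j_B=\Pr[\bC^j\text{ misses }3B],\qquad z^j=\sum_{B\in\mathcal B_0}x^j_Ba_B .
\]
Then $\langle\lambda^j,z^j\rangle\le3$ and $\sum_{B\in\mathcal E}x_B^j\le s/4$. Group $i$ is bad in round $j$ if $z^j_i>216\,(\omega^j_i)^{1/r}$, and \emph{good} otherwise.

Let $\bC$ be the uniform mixture of $\bC^1,\dots,\bC^T$, and let $x_B=\frac1T\sum_jx^j_B$. Let $t_u$ be the smallest $t\in\mathcal R$ with $x_{B(u,t)}\le1/12$, or $2^L$ if there is none. Items 2 and 3 hold by construction, and $\E|\bC|\le k$. Each round takes time $\tO(n|P|+N)$.

\textbf{Bounding the radii.}
A bad group has $\lambda^j_iz^j_i>216\,\omega^j_i$. So the bad groups of round $j$ have $\omega^j$-measure at most $1/72$, and the sum of the scores grows by a factor of at most $73/72$ per round. Hence each group is bad in at most
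\[
\log_2\ell+T\log_2(73/72)\le T/48+T/48=T/24
\]
rounds. Let $\mathcal H=\{B\in\mathcal B_0:x_B>1/12\}$, and fix a group $i$. For $B\in\mathcal H$, the sum of $x^j_B$ over the rounds in which $i$ is good is at least $T/12-T/24=T/24$. Therefore
\[
\sum_{B\in\mathcal H}a_{B,i}\le\frac{24}{T}\sum_{j:\ i\text{ is good}}z^j_i\le\frac{5184}{T}\sum_{j=1}^T(\omega^j_i)^{1/r}.
\]
Each vector $((\omega_i^j)^{1/r})_{i}$ has $r$-norm $1$, so $\|\sum_{B\in\mathcal H}a_B\|_r\le5184$.

Finally, if $t_u>0$, then the ball $B(u,t)$ with $t^+=t_u$ belongs to $\mathcal H$, and its vector is $w(u)(t_u/4)^p$. Thus $\|t\|_w\le4\cdot5184^{1/p}\le A/12$.
\end{proof}

\subsection{Closing centers or halving the surplus}
Let $S\subseteq P$ satisfy $\obj(S)\le A$ and $|S|=k+s$, where $s\ge1$. Let $\sigma(u)$ be a nearest center of $S$ to the client $u$. For $v\in S$, define
\begin{equation}\label{eq:g}
\delta_v=d(v,S\setminus\{v\}),\qquad g_v=\Bigl(\frac{\delta_v}{20(A+1)}\Bigr)^p\sum_{u:\,\sigma(u)=v}w(u).
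\end{equation}
These vectors have at most $N$ nonzero entries in total. For $Y\subseteq S$, let $h_Y(u)=\delta_{\sigma(u)}$ if $\sigma(u)\in Y$, and $h_Y(u)=0$ otherwise. Then
\begin{equation}\label{eq:h}
\|h_Y\|_w=20(A+1)\,\|g(Y)\|_r^{1/p}.
\end{equation}
Let $Z$ be an $(M,s)$-packing for these vectors. The next two lemmas treat the two cases of Definition~\ref{def:packing}.

\begin{lemma}\label{lem:full}
If $Z$ is full, then in time $O(|S|^2)$ we can find $C\subseteq S$ with $|C|=k$ and $\obj(C)\le A+20(A+1)M^{1/p}$.
\end{lemma}
\begin{proof}
Order the pairs of points of $S$ by distance, breaking ties by a fixed rule. Join each $v$ to the point $\nu(v)$ with which it forms its earliest pair. The resulting simple graph is a forest, because the latest pair on a cycle would be chosen by neither of its endpoints. Color the forest properly with two colors. Since $|Z|=2s$, there is a set $Y\subseteq Z$ of $s$ points of the same color.

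Let $C=S\setminus Y$. For $v\in Y$, we have $\nu(v)\in C$ and $d(v,\nu(v))=\delta_v$. So $d(u,C)\le d(u,S)+h_Y(u)$ for every client $u$. The bound follows from~\eqref{eq:h}.
\end{proof}

\begin{lemma}\label{lem:halve}
If $Z$ is saturated, then in time $\tO(n|P|+N)$ we can find $S'\subseteq P$ with $\obj(S')\le A$ and $|S'|\le k+s/2$.
\end{lemma}
\begin{proof}
\textbf{Constructing $S'$.}
Let $Z^*=\{v\in S:d(v,C^*)>\delta_v/20\}$. Every client $u$ satisfies
\[
h_{Z^*}(u)\le20\,d(\sigma(u),C^*)\le20\bigl(d(u,S)+d(u,C^*)\bigr).
\]
So $\|h_{Z^*}\|_w\le20(A+1)$, and $\|g(Z^*)\|_r\le1$ by~\eqref{eq:h}. Since $Z$ is saturated, $C^*$ misses at most $s/12$ balls of the list
\[
\mathcal E=\bigl(B(v,\delta_v/20)\bigr)_{v\in S\setminus Z}.
\]
Apply Lemma~\ref{lem:radii} to obtain $t$ and $\bC$. Starting with $S'=\emptyset$, scan $P$ in order of nondecreasing $t_u$, and add $u$ to $S'$ if $d(u,S')>12t_u$, where $d(u,\emptyset)=\infty$. Then $\obj(S')\le12\|t\|_w\le A$, and
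\begin{equation}\label{eq:sep}
d(u,u')>12\max\{t_u,t_{u'}\}\qquad\text{for distinct }u,u'\in S'.
\end{equation}

It remains to bound $|S'|$, and we may assume that $|S'|\ge2$. Then~\eqref{eq:sep} implies that $t_u<\Delta\le2^L$ for all $u\in S'$.

\textbf{Comparing the old and new balls.}
Define a measure on $X$ by $y(H)=\E|\bC\cap H|$, so that $y(X)\le k$. For $u\in S'$, let $D_u=B(u,3t_u)$. These balls are pairwise disjoint by~\eqref{eq:sep}, and $y(D_u)\ge11/12$ by item~2 of Lemma~\ref{lem:radii}. For $v\in S\setminus Z$, let $\eta_v=3\delta_v/20$ and $E_v=B(v,\eta_v)$, and let $x_v$ be the probability that $\bC$ misses $E_v$. Then $y(E_v)\ge1-x_v$, and $\sum_vx_v\le s/4$ by item~3.

Let $j_v$ be the number of balls $D_u$ that meet $E_v$. We assign a region $H_v$ to each $v\in S\setminus Z$.
\begin{itemize}
\item If $j_v\le1$, let $H_v=E_v$. Then $y(H_v)\ge1-x_v$.
\item If $j_v\ge2$, let $H_v$ be the union of the balls $D_u$ that meet $E_v$. Then $y(H_v)\ge\frac{11}{12}j_v\ge1+\frac56(j_v-1)$.
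\end{itemize}
Suppose that two distinct balls $D_u$ and $D_{u'}$ meet $E_v$, and let $\tau=\max\{t_u,t_{u'}\}$. Then $12\tau<d(u,u')\le6\tau+2\eta_v$, so $3\tau<\eta_v$. Every point of $D_u$ is therefore within distance $\eta_v+6\tau<3\eta_v<\delta_v/2$ of $v$. In both cases, then, $H_v$ lies in the open ball of radius $\delta_v/2$ around $v$. Hence the regions $H_v$ are pairwise disjoint. A ball $D_u$ that meets no $E_v$ is disjoint from all of them. Let $j_0$ be the number of such balls.

\textbf{Counting.}
Let
\[
m=|S\setminus Z|>k-s,\qquad J=j_0+\sum_{v\in S\setminus Z}\max\{j_v-1,0\}.
\]
Then $|S'|\le j_0+\sum_vj_v\le m+J$. Adding up the measures of the regions and of the $j_0$ remaining balls gives
\[
k\ge m-\frac s4+\frac56J .
\]
As $k-m<s$, this implies $J\le3s/2$. We conclude that
\[
|S'|\le\Bigl(m+\frac56J\Bigr)+\frac J6\le k+\frac s4+\frac s4.\qedhere
\]
\end{proof}

\subsection{Putting everything together}\label{sec:together}
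\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Compute $P$ by Lemma~\ref{lem:sample}, and suppose that $\obj(P)\le17\OPT$. For the deterministic version, take $P=F$. Move each client to its nearest point of $P$, adding up the weights that arrive at the same point. This changes the objective value of any set by at most $17\OPT$. In particular, the optimal solution now has value at most $18\OPT$.

Try every guess $\Gamma\in\{1,2,4,\dots,2^{2L+5}\}$, dividing the weights by $\Gamma^p$. One guess satisfies $18\OPT\le\Gamma\le36\OPT$, and for this guess~\eqref{eq:assume} holds. For each guess, start with $S=P$, which has $\obj(S)=0$, and repeat the following steps.
\begin{enumerate}
\item If $|S|\le k$, output $S$.
\item Let $s=|S|-k$, and compute an $(M,s)$-packing $Z$ for the vectors~\eqref{eq:g}.
\item If $Z$ is full, output the set given by Lemma~\ref{lem:full}. Otherwise, replace $S$ by the set $S'$ given by Lemma~\ref{lem:halve}.
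\end{enumerate}
We abandon a guess if $|S'|>k+s/2$, or if the price $f=3$ in Lemma~\ref{lem:oracle} ever gives more than $k$ points. Neither happens when~\eqref{eq:assume} holds. We return the output with the smallest objective value in the original instance.

For the correct guess, the invariant $\obj(S)\le A$ is maintained. The output is a subset of $F$ of size at most $k$, and its value in the original instance is at most
\[
\bigl(A+20(A+1)M^{1/p}\bigr)\Gamma+17\OPT=O(M^{1/p})\OPT .
\]
There are $O(L)$ guesses. Each leads to $O(L)$ iterations, because the surplus at least halves every time. An iteration uses one packing call and $\tO(n|P|+N)$ further time.
\end{proof}

\section{Greedy algorithm for packing}\label{sec:greedy}
The algorithm has a parameter $M_0\ge1$. It starts with $Z=\emptyset$ and maintains
\[
z=g(Z),\qquad\Psi=M_0^r+\|z\|_r^r .
\]
It works in passes. Let $\Psi_0$ be the value of $\Psi$ at the start of the current pass. The pass scans $S\setminus Z$ and adds $v$ to $Z$ whenever
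\[
\partial(z,g_v)\le r\Psi_0/s .
\]
The algorithm stops as soon as $|Z|=2s$, or when a pass ends with $\Psi\le2\Psi_0$.

\begin{lemma}\label{lem:greedy}
If the vectors have at most $N$ nonzero entries, the algorithm runs in time $O(r(|S|+N))$. At the end, $\|z\|_r\le e^2M_0$. Moreover, if $|Z|<2s$, then
\begin{equation}\label{eq:reject}
\partial(z,g_v)>\frac{r\Psi}{2s}\qquad\text{for every }v\in S\setminus Z .
\end{equation}
\end{lemma}
\begin{proof}
Each addition multiplies $\Psi$ by at most $1+r/s$. Hence $\Psi\le(1+r/s)^{2s}M_0^r\le(e^2M_0)^r$ at all times. Every pass except the last more than doubles $\Psi$, so there are $O(r)$ passes. Each takes time $O(|S|+N)$.

If $|Z|<2s$ at the end, then every $v\notin Z$ was rejected in the last pass. At that moment, $\partial(z,g_v)$ exceeded $r\Psi_0/s$, which is at least $r\Psi/(2s)$ for the final value of $\Psi$. By Claim~\ref{claim:convex}, $\partial(z,g_v)$ has not decreased since then.
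\end{proof}

\begin{lemma}\label{lem:pack}
With $M_0=24\rho(r)$, the algorithm returns an $(e^2M_0,s)$-packing.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:greedy}, we only need to show that $Z$ is saturated when $|Z|<2s$. Let $\|g(Z^*)\|_r\le1$. Claim~\ref{claim:convex} and the triangle inequality give
\[
\sum_{v\in Z^*\setminus Z}\partial(z,g_v)\le\partial\bigl(z,g(Z^*\setminus Z)\bigr)\le(\|z\|_r+1)^r-\|z\|_r^r .
\]
The function $(x+1)^r-x^r$ is nondecreasing, and $\Psi^{1/r}\ge\max\{\|z\|_r,M_0\}$. So the right-hand side is at most
\[
(\Psi^{1/r}+1)^r-\Psi\le\Psi\bigl(e^{r/M_0}-1\bigr)=\Psi\bigl((1+r)^{1/24}-1\bigr)\le\frac{r\Psi}{24}.
\]
Comparing this with~\eqref{eq:reject}, we get $|Z^*\setminus Z|\le s/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the procedure of Lemma~\ref{lem:pack} in Theorem~\ref{thm:reduction}. We have $M=O(\rho(r))$, and each call takes time $\tO(n+N)$.
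\end{proof}

\section{FPT algorithm for packing}\label{sec:fpt}
We now make $M$ a constant, at the cost of time exponential in $\ell$. The discretization in the second case below plays the same role as the profiles of \citet{AMS}.

\begin{lemma}\label{lem:fpt}
A $(144e^2,s)$-packing can be computed in time $\tO(N)+|S|\,(2\ell)^{O(\ell)}$.
\end{lemma}
\begin{proof}
\textbf{The surplus is large: $s\ge24r\ell^2$.}
Run the greedy algorithm with $M_0=144$. Suppose that $|Z|<2s$ and $\|g(Z^*)\|_r\le1$. Call $v$ \emph{small} if every coordinate of $g_v$ is at most $1/(r\ell)$. Each coordinate of $g(Z^*)$ is at most $1$, so at most $r\ell^2\le s/24$ elements of $Z^*$ are not small.

For small $v$, convexity gives $\partial(z,g_v)\le r\sum_i(z_i+\frac1{r\ell})^{r-1}g_{v,i}$. By H\"older's inequality,
\[
\sum_{v\in Z^*\text{ small}}\partial(z,g_v)\le r\Bigl(\|z\|_r+\frac1r\Bigr)^{r-1}\le r\,\Psi^{1-1/r}\Bigl(1+\frac1r\Bigr)^{r-1}\le\frac{e\,r\Psi}{144}.
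\]
By~\eqref{eq:reject}, $Z^*\setminus Z$ has at most $es/72\le s/24$ small elements. Thus $|Z^*\setminus Z|\le s/12$.

\textbf{The surplus is small: $s<24r\ell^2$.}
Obtain $\hat g_v$ by rounding each coordinate of $g_v$ down to a multiple of $1/(2s\ell)$. Call $Z$ \emph{admissible} if $|Z|\le2s$ and
\[
\|\hat g(Z)\|_r\le\frac{12|Z|}{s}+\mathbf 1[\,|Z|=2s\,].
\]
The empty set is admissible. We find a largest admissible set $Z$ by dynamic programming over the pairs $(|Z|,\hat g(Z))$, keeping only vectors whose coordinates are at most $25$. There are at most $(2s+1)(50s\ell+1)^\ell$ such pairs. This is $(2\ell)^{O(\ell)}$, since $r\le\log_22\ell$.

Rounding changes each coordinate of $g(Z)$ by at most $1/\ell$, so $\|g(Z)\|_r\le26$. Suppose that $|Z|<2s$, and that some $Z^*$ has $\|g(Z^*)\|_r\le1$ and $|Z^*\setminus Z|>s/12$. Add elements of $Z^*\setminus Z$ to $Z$ until they run out or the size reaches $2s$. The left side of the admissibility condition grows by at most $1$, and the right side grows by at least $1$. This contradicts the choice of $Z$.
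\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpt}]
Use the procedure of Lemma~\ref{lem:fpt} in Theorem~\ref{thm:reduction}. Each of the $O(L^2)$ calls has $|S|=\tO(k)$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Abbasi et~al.(2021)]{ABV} M.~Abbasi, A.~Bhaskara, and S.~Venkatasubramanian. Fair clustering via equitable group representations. \emph{FAccT}, 2021.
\bibitem[Aggarwal et~al.(2009)]{ADK} A.~Aggarwal, A.~Deshpande, and R.~Kannan. Adaptive sampling for $k$-means clustering. \emph{APPROX/RANDOM}, 2009.
\bibitem[Anand et~al.(2026)]{AMS} A.~Anand, Y.~Makarychev, and L.~Shan. Socially fair clustering: Parameterized approximation and local search. \emph{APPROX/RANDOM}, 2026.
\bibitem[Anthony et~al.(2010)]{AGGN} B.~Anthony, V.~Goyal, A.~Gupta, and V.~Nagarajan. A plant location guide for the unsure: Approximation algorithms for min-max location problems. \emph{Math. Oper. Res.}, 35(1), 2010.
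\bibitem[Arora et~al.(1998)]{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.
\bibitem[Awerbuch et~al.(1995)]{AAG} B.~Awerbuch, Y.~Azar, E.~Grove, M.-Y. Kao, P.~Krishnan, and J.~Vitter. Load balancing in the $L_p$ norm. \emph{FOCS}, 1995.
\bibitem[Bahmani et~al.(2012)]{BMV} B.~Bahmani, B.~Moseley, A.~Vattani, R.~Kumar, and S.~Vassilvitskii. Scalable $k$-means++. \emph{PVLDB}, 5(7), 2012.
\bibitem[Bhattacharya et~al.(2014)]{BCMN} S.~Bhattacharya, P.~Chalermsook, K.~Mehlhorn, and A.~Neumann. New approximability results for the robust $k$-median problem. \emph{SWAT}, 2014.
\bibitem[Charikar et~al.(2001)]{CKMN} M.~Charikar, S.~Khuller, D.~Mount, and G.~Narasimhan. Algorithms for facility location problems with outliers. \emph{SODA}, 2001.
\bibitem[Charikar et~al.(2002)]{CGTS} M.~Charikar, S.~Guha, \'E.~Tardos, and D.~Shmoys. A constant-factor approximation algorithm for the $k$-median problem. \emph{J. Comput. Syst. Sci.}, 65(1), 2002.
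\bibitem[Chlamt\'a\v{c} et~al.(2022)]{CMV} E.~Chlamt\'a\v{c}, Y.~Makarychev, and A.~Vakilian. Approximating fair clustering with cascaded norm objectives. \emph{SODA}, 2022.
\bibitem[Feige(1998)]{Fei} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.
\bibitem[Freund and Schapire(1997)]{FS} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55(1), 1997.
\bibitem[Ghadiri et~al.(2021)]{GSV21} M.~Ghadiri, S.~Samadi, and S.~Vempala. Socially fair $k$-means clustering. \emph{FAccT}, 2021.
\bibitem[Ghadiri et~al.(2022)]{GSV22} M.~Ghadiri, M.~Singh, and S.~Vempala. Constant-factor approximation algorithms for socially fair $k$-clustering. arXiv:2206.11210, 2022.
\bibitem[Gorantla et~al.(2022)]{GGDL} S.~Gorantla, K.~Gowda, A.~Deshpande, and A.~Louis. Socially fair center-based and linear subspace clustering. arXiv:2208.10095, 2022.
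\bibitem[Goyal and Jaiswal(2023)]{GJ} D.~Goyal and R.~Jaiswal. Tight FPT approximation for socially fair clustering. \emph{Inf. Process. Lett.}, 182, 2023. Full version: arXiv:2106.06755.
\bibitem[Gupta and Tangwongsan(2008)]{GT} A.~Gupta and K.~Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.
\bibitem[Jain and Vazirani(2001)]{JV} K.~Jain and V.~Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 48(2), 2001.
\bibitem[Makarychev and Vakilian(2021)]{MV} Y.~Makarychev and A.~Vakilian. Approximation algorithms for socially fair clustering. \emph{COLT}, 2021.
\bibitem[Mettu and Plaxton(2004)]{MP} R.~Mettu and C.~G. Plaxton. Optimal time bounds for approximate clustering. \emph{Machine Learning}, 56, 2004.
\bibitem[Paccagnan and Gairing(2021)]{PG} D.~Paccagnan and M.~Gairing. In congestion games, taxes achieve optimal approximation. \emph{EC}, 2021.
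\bibitem[Plesn\'ik(1987)]{Ple} J.~Plesn\'ik. A heuristic for the $p$-center problem in graphs. \emph{Discrete Appl. Math.}, 17(3), 1987.
\bibitem[Pulyassary and Swamy(2026)]{PS} H.~Pulyassary and C.~Swamy. Adaptive sampling for minimum-norm $k$-clustering. arXiv:2607.12421, 2026.
\bibitem[Raz(1998)]{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.
\end{thebibliography}

\appendix
\section{Hardness for fixed \texorpdfstring{$p$ and $q$}{p and q}}\label{sec:hard}
The reduction uses the uniform metric, as in \citet{BCMN}, and the partition gadget of \citet{Fei}. \citet{PG} use a related gadget for polynomial congestion costs.

We start from the following form of the hardness of Label Cover \citep{ALMSS,Raz,Fei}. For every $\delta>0$, there are finite alphabets $\Sigma,\Sigma'$ with $|\Sigma|\ge2$ for which the following problem is NP-hard. The input is a biregular bipartite graph with sides $U$ and $V$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies the edge $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The task is to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a $\delta$ fraction of them.

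\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $r=q/p$. If $r<2$, the statement is trivial for $c\le1/2$, so assume that $r\ge2$. Set $K=\lceil\rho(r)\rceil$, $H=2K^4$, and $\delta=1/(8K^2H^3)$.

\textbf{The instance.}
Let $X=F=U\times\Sigma$, let all distances between distinct points be $1$, and let $k=|X|-|U|$. A \emph{test} is a tuple $(v,u_1,\dots,u_K)$, where $v\in V$ and the $u_j$ are neighbors of $v$, not necessarily distinct. There is one group for each test and each function $\chi:\Sigma'\to\{1,\dots,K\}$. This group gives weight $1$ to $(u,a)$ if some $j$ satisfies $u_j=u$ and $\chi(\pi_{uv}(a))=j$. All its other weights are $0$. The instance has polynomial size.

We may assume that a solution opens exactly $k$ points. The unopened points define lists $\Lambda(u)\subseteq\Sigma$ of average size $1$. The objective equals $(\ell\cdot\E[Y^r])^{1/q}$, where the expectation is over a uniformly random group and
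\[
Y=\bigl|\{(j,a):a\in\Lambda(u_j),\ \chi(\pi_{u_jv}(a))=j\}\bigr| .
\]

\textbf{Completeness.}
If a labeling satisfies all edges, let $\Lambda(u)$ consist of the label of $u$. The $K$ labels in any test have the same projection, so $Y=1$ for every group.

\textbf{Soundness.}
Suppose that every labeling satisfies at most a $\delta$ fraction of the edges. We show that $\E[Y^r]^{1/r}=\Omega(K)$ for every solution. We may assume that $\E[Y^r]\le K^r$, and hence that $\E[Y^2]\le K^2$.

Let $W=\sum_j|\Lambda(u_j)|$. Conditioned on the test, $Y$ has mean $W/K$. So $\E[W^2]\le K^4$. Each $u_j$ is uniform in $U$, and thus $\E_u|\Lambda(u)|^2\le K^4$. Empty every list with more than $H$ labels. This does not increase $Y$, and it lowers the average list size by at most $K^4/H=1/2$. Now $\E[W]\ge K/2$ and $W\le KH$, so
\[
\Pr[W\ge K/4]\ge\frac1{4H}.
\]

Say that two indices $j\ne j'$ \emph{collide} in a test if $\pi_{u_jv}(\Lambda(u_j))$ and $\pi_{u_{j'}v}(\Lambda(u_{j'}))$ intersect. Label each $u$ by a random element of its list. Independently, label each $v$ by the projection of a random element of the list of a random neighbor. Use an arbitrary label when the list is empty. In expectation, this labeling satisfies at least a $\Pr[j,j'\text{ collide}]/H^2$ fraction of the edges. So a random test has a collision with probability at most $K^2H^2\delta=1/(8H)$.

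With probability at least $1/(8H)$, therefore, a test has $W\ge K/4$ and no collision. In such a test, fix $\lceil K/4\rceil$ pairs $(j,a)$ with $a\in\Lambda(u_j)$. The conditions $\chi(\pi_{u_jv}(a))=j$ for these pairs are consistent, so they all hold with probability at least $K^{-K}$. Hence
\[
\E[Y^r]\ge\frac{(K/4)^r}{16\,K^{K+4}} .
\]
We have $K\le\rho(r)+1\le r+1$, which gives $16K^{K+4}\le e^{O(r)}$. Thus $\E[Y^r]^{1/r}\ge cK$ for an absolute constant $c\in(0,1/2]$.

The optimum is at most $\ell^{1/q}$ in the first case and at least $\ell^{1/q}(cK)^{1/p}$ in the second. Since $(cK)^{1/p}\ge c\,\rho(r)^{1/p}$, the theorem follows.
\end{proof}

\end{document}
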